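\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}

\title{\sf Limits of Weighted-Graph-Based Change Point Detection in Curved Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well a change in Fr\'echet mean can be detected and localized from the pairwise distances of $n$ independent observations. The data have bounded diameter and a regular $p$-dimensional law on a Hadamard manifold of bounded curvature, and the change occurs away from the endpoints. Given the observations themselves, the detection threshold is $n^{-1/2}$, and a detectable change of size $\Delta$ is localized with error $O(\Delta^{-2})$. In constant curvature the distances alone do as well. We construct a $(p+1)$-dimensional manifold, with curvature arbitrarily close to a negative constant, on which they do not when $p\ge5$. On it, the minimax threshold over all distance-based tests has order $n^{-2/p}$. For small changes above this threshold, the minimax localization error has order $\Delta^{-2}+n^{-1}\Delta^{-p}$. The lower bounds hold even when the manifold is known. A multiscale statistic tuned to $p$ and $\Delta$ attains them on all such manifolds of bounded dimension.
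\end{abstract}

\section{Introduction}

Change point detection (CPD) is increasingly applied to trees, networks and other objects that have a distance but no linear structure. The usual center of a distribution on such objects is its Fr\'echet mean. Two tasks arise: to detect that this center has moved, and to localize the time at which it moved.

Available methods use the data in one of two ways. The scan of \citet{dm} computes sample Fr\'echet means, which requires optimization over the sample space. Other methods use only the distances among the observations, through energy statistics \citep{mj}, binary similarity graphs \citep{cz,cc}, distance profiles \citep{dz}, or the complete weighted graph \citep{nn}. Nie and Nicolae link the two approaches. For weights of negative type, they express the Fr\'echet scan in the associated Hilbert space through sums of edge weights. This removes the optimization, and their statistic $S_1$ detects changes of the Hilbert space mean at the rate $n^{-1/2}$. Could a better use of the weighted graph do the same for the Fr\'echet mean of a curved space?

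We show that in general it cannot, and we determine what it can do. We work on Hadamard manifolds with bounded curvature, with data of bounded diameter and regular dimension $p$. There the Fr\'echet mean is unique and can be estimated at the parametric rate. For each $p$ we construct one nearly hyperbolic manifold of dimension $p+1$ on which every function of the weighted graph misses some changes of order $n^{-2/p}$. We also prove a lower bound for localization. For $p\neq4$, a suitably tuned statistic matches both bounds up to constants. The construction changes the metric in a region crossed by no geodesic between two observations. It moves the Fr\'echet mean and leaves every edge weight exactly as it was.

Section \ref{sec:setup} states the problem, and Section \ref{sec:stat} defines the statistic and reviews related work. Section \ref{sec:asym} gives the lower and upper bounds. Section \ref{sec:comp} compares them with the rates for fully observed data, and Section \ref{sec:disc} concludes. Proofs are in the Appendix.

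\section{Preliminary Setups}\label{sec:setup}

\subsection{Problem Setting}

A Hadamard manifold is a complete, simply connected, smooth Riemannian manifold with nonpositive sectional curvature. Let $\X$ be one, with geodesic distance $d$. The Fr\'echet mean $b(P)$ of a boundedly supported law $P$ is the unique minimizer of $V_P(z)=\int d^2(z,y)\,\dd P(y)$.

We observe independent $y_1,\dots,y_{\tau^*}\sim F_0$ and $y_{\tau^*+1},\dots,y_n\sim F_1$. Here $n_0\le\tau^*\le n_1$, where $n_l=\lceil n\rho_l\rceil$ and $0<\rho_0<\rho_1<1$ are fixed. Write $b_l=b(F_l)$ and $F=(F_0+F_1)/2$. Fix integers $1\le p\le q$ and constants $\kappa>0$, $A\ge1$.

\medskip\noindent\textbf{(Assump 1)} $\X$ has dimension at most $q$ and sectional curvatures in $[-\kappa,0]$.

\smallskip\noindent\textbf{(Assump 2)} The support $\cS$ of $F$ has diameter at most $1$, and
\[
A^{-1}r^p\le F(B(x,r))\le Ar^p\qquad\text{for all }x\in\cS,\ 0<r\le1 .
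\]
The mass condition holds for some $A$ when $F$ has a density bounded above and below on a compact $p$-dimensional submanifold. Among laws satisfying Assump 2, we study two problems.

1. (Detection) Test $H_0:F_0=F_1$ against $H_A(\Delta):d(b_0,b_1)\ge\Delta$.

2. (Localization) Estimate $\tau^*$ under $H_A(\Delta)$.

\subsection{Weighted-Graph-Based Methods}

A \emph{graph procedure} is a measurable function of the matrix $(d(y_i,y_j))_{i,j\le n}$ and of independent randomization. It may depend on $\X$, on $\Delta$ and on the constants above. This includes the statistics $S_1,S_2,S_3$ of \citet{nn} with any function of $d$ as the edge weight. It also includes spanning tree and nearest neighbor statistics, and weights learned from the distance matrix.

If $\X$ is Euclidean and the weight is $d^2$, the contrast underlying $S_1$ estimates
\begin{equation}\label{eq:flat}
-\tfrac12\iint d^2(x,y)\,\dd\nu(x)\dd\nu(y)=d^2(b_0,b_1),\qquad \nu=F_0-F_1 .
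\end{equation}
The next example shows how badly this identity can fail in a curved space. It lies outside Assumps 1 and 2, and serves only as motivation.

\paragraph{An Illustrating Example}
Consider the space of rooted phylogenetic trees of \citet{bhv}, with taxa split into two groups $L,R$ of size $2\ell+1$. An internal edge is a clade, and two clades can occur in the same tree if they are nested or disjoint. In each group fix one taxon, and take the $N=\binom{2\ell}{\ell}$ clades of size $\ell+1$ within the group that contain it. These are pairwise incompatible.

Under $F_0$, the only internal edge is a uniformly chosen one of these clades in $L$, with length $1/2$. Under $F_1$, the internal edges are a uniformly chosen one of these clades in $R$, with length $1/2$, and the clade $R$, with length $1/\sqrt2$. The trees using only the listed clades form a product of two $N$-legged stars and a half-line. Contracting all other edges is a $1$-Lipschitz retraction onto this product, so distances and means can be computed there.

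Any two distinct trees in the supports are at distance $1$, because $\frac12+\frac12=1$ and $\frac14+\frac14+\frac12=1$. Yet $b_0$ has no internal edge, while $b_1$ has the single internal edge $R$, so $d(b_0,b_1)=1/\sqrt2$. With or without a change, all edge weights equal $1$ with probability at least $1-n^2/(2N)$. The power of any graph test therefore exceeds its level by at most $n^2/(2N)$, which is exponentially small in the number of taxa.

\subsection{Notations}

Balls $B(x,r)$ are closed, and $\log_z$ is the inverse of the exponential map at $z$. A set is $r$-separated if its points are at mutual distances greater than $r$. We write $\nu(f)=\int f\,\dd\nu$ and $\|f\|^2=\int f^2\,\dd F$. Our rates are
\[
\delta_n=\max\{n^{-1/2},\,n^{-2/p}\},\qquad L_n(\Delta)=\frac1{\Delta^2}+\frac1{n\Delta^p}.
\]

\section{Proposed Statistics}\label{sec:stat}

Let $m=\lfloor\min(n_0,n-n_1)/3\rfloor$. Split the first $3m$ indices into blocks $I_1,I_2,I_3$ of size $m$, and put $i'=n+1-i$. For $i$ in these blocks, $y_i\sim F_0$ and $y_{i'}\sim F_1$.

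\subsection{Multiscale Edge Weights}

Fix an integer $J\ge1$ and let $r_j=2^{-j}$. Call the observations $y_i,y_{i'}$, $i\in I_1$, \emph{landmarks}. Let $Z_J$ be a maximal $r_J$-separated set of landmarks. For $j=J-1,\dots,0$, let $Z_j$ be a maximal $r_j$-separated subset of $Z_{j+1}$. Let $\pi_J(x)$ be the point of $Z_J$ nearest to $x$, and let $\pi_j(x)$ be the point of $Z_j$ nearest to $\pi_{j+1}(x)$. The sets are chosen greedily, and ties are broken, in time order.

With $V$ uniform on the unit sphere of $\R^q$, let $\omega(t)=\E\prod_{l=1}^q(1-t|V_l|)_+$. Define
\[
K_j(x,y)=\begin{cases}
\one\{\pi_j(x)=\pi_j(y)\},&1\le j\le J,\\
\one\{\pi_J(x)=\pi_J(y)\}\,\omega\big(d(x,y)/r_j\big),&J<j\le2J,
\end{cases}
\]
and combine the scales as
\begin{equation}\label{eq:K}
K=\sum_{j=1}^{2J}\lambda_jr_j^{2-p}K_j,\qquad \lambda_j=\big(1+\min\{j,|j-J|,2J-j\}\big)^2 .
\end{equation}
The landmarks handle the scales down to $r_J$. Within a cell of that size the manifold is flat up to relative error $r_J^2$, which allows radial weights to reach the scale $r_J^2$.

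\subsection{Test and Estimator}

Define the score
\begin{equation}\label{eq:score}
\hat f(x)=\frac1m\sum_{i\in I_2}\big[K(y_i,x)-K(y_{i'},x)\big].
\end{equation}
With $D_i=\hat f(y_i)-\hat f(y_{i'})$, we reject $H_0$ when
\begin{equation}\label{eq:test}
\sum_{i\in I_3}D_i>\Big(2\log(1/\alpha)\sum_{i\in I_3}D_i^2\Big)^{1/2}.
\end{equation}
With $\bar f=(2m)^{-1}\sum_{i\in I_3}[\hat f(y_i)+\hat f(y_{i'})]$, we estimate the change point by
\begin{equation}\label{eq:est}
\hat\tau\in\arg\max_{n_0\le t\le n_1}\sum_{i=n_0+1}^t\big[\hat f(y_i)-\bar f\big].
\end{equation}
Both are graph procedures.

\subsection{Connections to Earlier Work}

The exponent $2/p$ is known from testing in Wasserstein distance on a given space. \citet{dlw} obtain it, up to logarithms, for uniformity testing on a cube; see also \citet{dnnr} and, under privacy constraints, \citet{lkp}. Several of our tools come from this literature and its neighbors: chaining over nets \citep{dlw}, randomly shifted grids \citep{it}, random sign alternatives \citep{ing,pan}, and testing with a learned score \citep{kub}.

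Distances can determine a geometry when enough of them are available. Examples are boundary rigidity \citep{mic,bi} and reconstruction from a sample spread over a whole manifold \citep{filn}. They also determine a metric measure space on its support, a fact used for testing by \citet{bbw}. The Fr\'echet mean, however, depends on the geometry off the support. Our main contribution is to show that this dependence makes a finite-dimensional parameter, estimable at the rate $n^{-1/2}$, as hard to test from distances as a Wasserstein alternative. We know of no earlier result of this kind.

\section{Asymptotics}\label{sec:asym}

\subsection{Lower Bounds}

\begin{theorem}[Limits of graph procedures]\label{thm:lower}
Let $p\ge1$ be an integer, $\kappa>0$ and $\eta\in(0,1)$. There exist a constant $A_0$ and a Hadamard manifold $\X_*$ of dimension $p+1$, with sectional curvatures in $[-\kappa,-(1-\eta)\kappa]$, with the following property. Take $\X=\X_*$ and $A\ge A_0$ in Assump 2. For each $\alpha\in(0,1/2)$ there is $c>0$, independent of $n$ and $\Delta$, such that:

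(a) \textbf{Detection}: if $0<\Delta\le c\,\delta_n$, every graph test satisfies
\[
\sup_{H_0}\P(\mathrm{reject})+\sup_{H_A(\Delta)}\P(\mathrm{accept})\ge1-\alpha .
\]

(b) \textbf{Localization}: if $0<\Delta\le c$ and $n\ge1/c$, every graph estimator satisfies
\[
\sup_{H_A(\Delta)}\P\Big(|\hat\tau-\tau^*|\ge c\min\{n,L_n(\Delta)\}\Big)\ge\frac12-\alpha .
\]
\end{theorem}

\begin{remark}
The manifold does not depend on $n$ or $\Delta$. The supports used in the proof are isometric to a bounded subset of hyperbolic space, whose distance has negative type \citep{fh}. So the weight $d$ satisfies both standing assumptions of \citet{nn} on these supports. Their theorems measure a change by the embedded mean and are not contradicted.
\end{remark}

\subsection{Moving the Mean without Changing the Graph}\label{sec:twist}

Let $\mathbb H$ be hyperbolic space of dimension $p+1$ and curvature $-\kappa_0<0$. In polar coordinates $(r,\theta)$ about a point $o$, its metric is $\dd r^2+s(r)^2\sigma$. Here $s(r)=\sinh(\sqrt{\kappa_0}\,r)/\sqrt{\kappa_0}$, and $\sigma$ is the round metric on the unit sphere $\mathbb S^p\subset\R^{p+1}$.

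Take unit vectors $v_1,v_2,v_3$ with sum zero. Let $\Omega\subset\mathbb S^p$ be the union of the three closed caps of angular radius $\pi/12$ about them. The observations will be points $\iota(\theta)=(1/2,\theta)$ with $\theta\in\Omega$. Since $\Omega$ contains no antipodal pair, no segment between two such points passes through $o$. By compactness, there is $r_*\in(0,1/8)$ such that all these segments avoid $B(o,3r_*)$.

Fix a smooth function $\beta$ equal to $0$ on $[0,r_*]$ and to $1$ on $[2r_*,\infty)$. For a smooth function $\varphi$ on $\mathbb S^p$, let $\Phi_t$ be the flow of its gradient $\nabla\varphi$, and define
\begin{equation}\label{eq:metric}
g_\varphi=\dd r^2+s(r)^2\,\big|\dd\theta+\beta'(r)\nabla\varphi(\theta)\,\dd r\big|_\sigma^2 .
\end{equation}
This is the hyperbolic metric except on the shell $r_*\le r\le2r_*$.

\begin{prop}[Invisible twist]\label{prop:twist}
Suppose that $|\nabla\varphi|$, $|\nabla^2\varphi|$ and $|\nabla\varphi|\,|\nabla^3\varphi|$ are everywhere at most $\zeta\le1$. There is a constant $C_*$, independent of $\varphi$ and $\zeta$, such that:

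(a) Every sectional curvature of $g_\varphi$ is within $C_*\zeta$ of $-\kappa_0$.

(b) If $C_*\zeta\le\kappa_0$, then $g_\varphi$ is a Hadamard metric. It has the same distances as $\mathbb H$ on $\iota(\Omega)$, while
\[
\log_o\iota(\theta)=\tfrac12\Phi_1(\theta).
\]
\end{prop}

The mean is at $o$ exactly when the vectors $\log_oy$ average to zero, and part (b) lets us rearrange these vectors without affecting the graph. Part (a) needs no bound on $|\nabla^3\varphi|$ itself, because the twist is by a gradient field. Directions can therefore be displaced by order $h$ in a pattern that oscillates at scale $h$. A change of distribution aligned with this pattern moves the mean by order $h$. It goes unnoticed until two observations fall into the same one of about $h^{-p}$ cells.

\subsection{Matching Upper Bounds}

\begin{theorem}[Power and localization]\label{thm:upper}
Suppose that Assumps 1 and 2 hold, $p\ne4$ and $\alpha\in(0,1/2)$. There are $c_1,C_1>0$, depending only on $p,q,\kappa,A,\rho_0,\rho_1,\alpha$, with the following property. Let $C_1\delta_n\le\Delta\le1$, and let $J$ be the least positive integer with $4^{-J}\le c_1\Delta$.

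(a) \textbf{Detection}: the test \eqref{eq:test} has level at most $\alpha$, and power at least $1-\alpha$ under $H_A(\Delta)$.

(b) \textbf{Localization}: under $H_A(\Delta)$, the estimator \eqref{eq:est} satisfies $|\hat\tau-\tau^*|\le C_1L_n(\Delta)$ with probability at least $1-\alpha$.
\end{theorem}

For $p\neq4$ and $A\ge A_0$, the two theorems identify the minimax orders $\delta_n$ and $L_n(\Delta)$ on $\X_*$, the latter for $C_1\delta_n\le\Delta\le c$. These are also the worst-case orders under Assump 1 whenever $q\ge p+1$.

\begin{remark}
For $p=4$, the same proof applies with $n^{-1/2}\log^{3/2}n$ in place of $\delta_n$ and $\Delta^{-2}+n^{-1}\Delta^{-4}\log^6n$ in place of $L_n(\Delta)$, for $n\ge2$.
\end{remark}

\section{Power and Localization Comparison}\label{sec:comp}

The loss in Theorem \ref{thm:lower} comes from reducing the data to the graph. Suppose that the observations themselves are available. Let $\hat b_0$ and $\hat b_1$ be the sample Fr\'echet means of $(y_i)_{i\in I_2}$ and $(y_{i'})_{i\in I_2}$, and replace \eqref{eq:score} by
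\begin{equation}\label{eq:raw}
\hat f(x)=d^2(x,\hat b_1)-d^2(x,\hat b_0).
\end{equation}
The following benchmark is a simple consequence of the usual $n^{-1/2}$ rate for these means.

\begin{prop}\label{prop:raw}
Let $\X$ be a Hadamard manifold with curvature at least $-\kappa$, let $\cS$ have diameter at most $1$, and let $\alpha\in(0,1/2)$. There is $C_2=C_2(\kappa,\rho_0,\rho_1,\alpha)$ such that the following holds with the score \eqref{eq:raw} when $C_2n^{-1/2}\le\Delta\le1$. The test \eqref{eq:test} has level at most $\alpha$. Under $H_A(\Delta)$ it has power at least $1-\alpha$, and $|\hat\tau-\tau^*|\le C_2\Delta^{-2}$ with probability at least $1-\alpha$.
\end{prop}

In a given Euclidean or hyperbolic space, the distance matrix determines the sample up to an isometry of the space. The procedure of Proposition \ref{prop:raw} is invariant under isometries, so there it is a graph procedure. The table compares the resulting rates for $p\ge5$.

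\begin{center}
\begin{tabular}{llcc}
\toprule
Space & Information used & Detection & Localization\\
\midrule
Euclidean or hyperbolic & weighted graph & $n^{-1/2}$ & $\Delta^{-2}$\\
$\X_*$ & observations & $n^{-1/2}$ & $\Delta^{-2}$\\
$\X_*$ & weighted graph & $n^{-2/p}$ & $\Delta^{-2}+n^{-1}\Delta^{-p}$\\
\bottomrule
\end{tabular}
\end{center}

A small change on $\X_*$ thus passes through three sample sizes. At $n\asymp\Delta^{-2}$ it can be detected from the observations. At $n\asymp\Delta^{-p/2}$ it can be detected from the graph. Only at $n\asymp\Delta^{-(p-2)}$ does the graph localize it with error of order $\Delta^{-2}$.

\section{Discussion and Conclusion}\label{sec:disc}

Sums of edge weights can replace the computation of Fr\'echet means in flat space. For $p\ge5$, no use of the edge weights can do so at the parametric rate on all manifolds whose curvature is merely close to a negative constant.

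The manifold $\X_*$ is noncompact, and we do not bound the derivatives of its curvature. Bounding finitely many derivatives does not remove the obstruction. If the metric must be uniformly $C^\ell$-close to the hyperbolic one, the same proof gives a detection lower bound of order $n^{-2\ell/p}$ (Remark \ref{rem:smooth}). This is slower than parametric when $p>4\ell$.

We have not determined the sharp rate under that extra smoothness, the logarithmic factor at $p=4$, or the sharp rate when $p=q\ge5$. Localization without tuning to $\Delta$ is also left open.

\appendix
\section{Technical Proofs}

The positive constants $c,C$ may change from line to line. They depend only on the fixed parameters of the statement being proved.

\subsection{Some Useful Results}

The first lemma collects standard consequences of the Cartan--Hadamard, Rauch and Hessian comparison theorems \citep{kar,pet}.

\begin{lemma}\label{lem:comp}
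On a Hadamard manifold with curvature at least $-\kappa$:

(1) Every geodesic is minimizing, and $\log_z$ is $1$-Lipschitz. For $x,y\in B(z,R)$ with $R\le1$,
\[
d(x,y)\le\frac{\sinh(\sqrt\kappa R)}{\sqrt\kappa R}\,|\log_zx-\log_zy|\le(1+CR^2)\,|\log_zx-\log_zy| .
\]

(2) The function $z\mapsto d^2(z,y)/2$ has gradient $-\log_zy$. Its Hessian has eigenvalues in $[1,\,1+\sqrt\kappa\,d(z,y)]$.
\end{lemma}

Integrating (2) along the segment from $b=b(P)$ to $z$ gives
\begin{align}
d(z,b)&\le\Big|\int\log_zy\,\dd P(y)\Big|\le(1+2\sqrt\kappa)\,d(z,b),\label{eq:grad}\\
d^2(z,b)&\le V_P(z)-V_P(b)\le(1+2\sqrt\kappa)\,d^2(z,b).\label{eq:var}
\end{align}
The left inequalities hold for every $z$. The right ones hold when $P$ is supported in $B(z,1)$, since then $d(z,b)\le1$ and the segment stays within distance $2$ of every point of the support.

\begin{lemma}[From a score to a scan]\label{lem:scan}
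Let $\hat f$ be a fixed function, bounded on $\cS$. Then the test \eqref{eq:test} has level at most $\alpha$. If $\nu(\hat f)>0$ and $\Lambda=\|\hat f\|^2/\nu(\hat f)^2$, then for all $x>0$,
\[
\P(\mathrm{accept})\le\frac{(8+32\log(1/\alpha))\Lambda}m,\qquad
\P(|\hat\tau-\tau^*|\ge x)\le\frac{8\Lambda}m+\frac{128\Lambda}x .
\]
\end{lemma}

\begin{proof}
Under $H_0$ the $D_i$ are independent and symmetric. Hoeffding's inequality, applied conditionally on the $|D_i|$, gives the level.

Now put $\mu=\nu(\hat f)$. Then $\E D_i=\mu$, $\mathrm{Var}\,D_i\le2\|\hat f\|^2$ and $\E D_i^2\le4\|\hat f\|^2$. By Chebyshev's inequality, the left side of \eqref{eq:test} is below $m\mu/2$ with probability at most $8\Lambda/m$. By Markov's inequality, the right side is at least $m\mu/2$ with probability at most $32\log(1/\alpha)\Lambda/m$.

Next, $\mathrm{Var}\,\bar f\le\|\hat f\|^2/(2m)$, so $|\bar f-\int\hat f\,\dd F|\le\mu/4$ except with probability $8\Lambda/m$. Condition on such a value of $\bar f$. The summands in \eqref{eq:est} are independent, with variances at most $2\|\hat f\|^2$. Their means are at least $\mu/4$ up to time $\tau^*$, and at most $-\mu/4$ afterwards. If $\hat\tau\ge\tau^*+x$, then for some $u\ge x$ the $u$ centered summands following $\tau^*$ have sum at least $u\mu/4$. By the maximal inequality of \citet{hr}, this has probability at most
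\[
32\Lambda\Big(\frac1{\lceil x\rceil}+\sum_{u>\lceil x\rceil}\frac1{u^2}\Big)\le\frac{64\Lambda}x .
\]
The case $\hat\tau\le\tau^*-x$ is symmetric.
\end{proof}

\subsection{Proof of Proposition \ref{prop:twist}}

Write $X=\nabla\varphi$ and $H=\nabla X$, a symmetric endomorphism field on $\mathbb S^p$. Change coordinates by $\theta=\Phi_{-\beta(r)}(\vartheta)$. Then $\dd\theta+\beta'X\,\dd r=D\Phi_{-\beta(r)}\,\dd\vartheta$, so
\begin{equation}\label{eq:polar}
g_\varphi=\dd r^2+g_r,\qquad g_r=s(r)^2\sigma_r,\qquad\sigma_r=\Phi_{-\beta(r)}^*\sigma .
\end{equation}

(a) It suffices to consider $r_*\le r\le2r_*$, where $s$ is bounded above and below. Let $W=\frac12g_r^{-1}\partial_rg_r$ be the shape operator of a level set of $r$. Let $\nabla^r$ and $R^r$ be the connection and curvature of $g_r$. For vectors $u,v,w,z$ tangent to the level set, the radial, Gauss and Codazzi equations \citep[Chapter 3]{pet} read
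\begin{align*}
R(u,\partial_r)\partial_r&=-(\partial_rW+W^2)u,\\
\langle R(u,v)w,z\rangle&=\langle R^r(u,v)w,z\rangle-\langle Wu,z\rangle\langle Wv,w\rangle+\langle Wu,w\rangle\langle Wv,z\rangle,\\
R(u,v)\partial_r&=(\nabla^r_uW)v-(\nabla^r_vW)u .
\end{align*}
Together they determine the curvature tensor $R$ of $g_\varphi$.

Let a bar denote pullback by $\Phi_{-\beta(r)}$. This map is an isometry from $\sigma_r$ to $\sigma$, so pullback preserves norms and commutes with covariant differentiation on the sphere. The Lie derivatives along $X$ are $\mathcal L_X\sigma=2\sigma(H\cdot,\cdot)$ and $\mathcal L_XH=\nabla_XH-[\nabla X,H]=\nabla_XH$. Hence
\[
W=\frac{s'}sI-\beta'\bar H,\qquad\partial_r\bar H=-\beta'\,\overline{\nabla_XH}.
\]
Since $s''=\kappa_0s$, the radial equation involves
\[
\partial_rW+W^2=\kappa_0I-\Big(\beta''+\frac{2\beta's'}s\Big)\bar H+\beta'^2\big(\bar H^2+\overline{\nabla_XH}\big)=\kappa_0I+O(\zeta).
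\]
For the Gauss equation, $g_r$ has constant curvature $s^{-2}$, and $W=(s'/s)I+O(\zeta)$. The tangential components of $R$ are therefore those of constant curvature $s^{-2}-(s'/s)^2=-\kappa_0$, up to $O(\zeta)$. In the Codazzi equation the third derivatives of $\varphi$ cancel, because the Ricci identity on the unit sphere gives
\[
(\nabla_uH)v-(\nabla_vH)u=\sigma(v,X)u-\sigma(u,X)v .
\]
The mixed components are thus $O(\zeta)$. In an orthonormal frame, $R$ differs by $O(\zeta)$ from the tensor of constant curvature $-\kappa_0$. This proves (a).

(b) By \eqref{eq:metric}, $g_\varphi$ is obtained from the hyperbolic metric by a bounded shear of each tangent space. The two metrics are uniformly comparable, so $g_\varphi$ is complete. By (a) it is Hadamard. A hyperbolic segment between points of $\iota(\Omega)$ avoids the shell, so it remains a geodesic of the same length. It is minimizing by Lemma \ref{lem:comp}. Finally, by \eqref{eq:polar} the curves with $\vartheta$ constant are unit speed geodesics from $o$. The one with initial direction $\vartheta$ reaches $\iota(\Phi_{-1}(\vartheta))$ at time $1/2$. \qed

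\subsection{Proof of Theorem \ref{thm:lower}}

Put $\kappa_0=(1-\eta/2)\kappa$ in Section \ref{sec:twist}. Let $G$ be the uniform law on $\Omega$. Since $v_1+v_2+v_3=0$, we have $\int\theta\,\dd G=0$. In this proof, separation on the sphere refers to the Euclidean norm of $\R^{p+1}$.

\subsubsection{The alternatives}

Let $0<h\le1/20$. Choose a maximal $2h$-separated set $u_1,\dots,u_N$ in the cap $\{|\theta-v_1|\le1/10\}$. Then $ch^{-p}\le N\le Ch^{-p}$. The caps $E_a=\{|\theta-u_a|\le h\}$ are disjoint, congruent and contained in $\Omega$. Let $E_a'=\{|\theta-u_a|\le h/2\}$.

Fix a unit vector $e\perp v_1$ and put $e_a=e-\langle e,u_a\rangle u_a$. Then $e_a\perp u_a$ and $|e_a|\ge1/2$. Define
\[
\gamma_a(\theta)=\mathrm{sign}\langle\theta,e_a\rangle\,\big(\one_{E_a'}-t_a\one_{E_a\setminus E_a'}\big)(\theta),\qquad
t_a=\frac{\int_{E_a'}|\langle\theta,e_a\rangle|\,\dd G}{\int_{E_a\setminus E_a'}|\langle\theta,e_a\rangle|\,\dd G}.
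\]
We have $t_a\le1$. Indeed, in polar coordinates about $u_a$ both integrals are the same multiple of $\int\sin^pt\,\dd t$, and the angular radius of $E_a$ is at least twice that of $E_a'$.

The function $\gamma_a$ is odd under reflection in the hyperplane $e_a^\perp$. It is therefore orthogonal to constants and to $\langle\theta,v\rangle$ for $v\perp e_a$. It is orthogonal to $\langle\theta,e_a\rangle$ by the choice of $t_a$. Thus
\begin{equation}\label{eq:orth}
|\gamma_a|\le1,\qquad\int\gamma_a\,\dd G=0,\qquad\int\gamma_a\theta\,\dd G=0 .
\end{equation}

Fix a smooth nondecreasing function $\psi$ with $\psi'=1$ on $[0,1/8]$ and $\psi=0$ on $[1/4,\infty)$. Let $\varphi_a(\theta)=h^2\psi(|\theta-u_a|^2/h^2)$, which is supported in $E_a'$. For $\xi\in\{-1,1\}^N$ and $0<\epsilon\le1$, set
\[
G_\xi=\Big(1+\sum_a\xi_a\gamma_a\Big)G,\qquad\varphi=\epsilon\sum_a\xi_a\varphi_a .
\]
The supports of the $\varphi_a$ are disjoint, so $|\nabla^j\varphi|\le C\epsilon h^{2-j}$ for $j=1,2,3$. Proposition \ref{prop:twist} applies with $\zeta=C\epsilon$. For small $\epsilon$, the curvatures of $g_\varphi$ lie in $[-\kappa,-(1-\eta)\kappa]$, uniformly in $h$ and $\xi$.

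\begin{lemma}\label{lem:shift}
There are $c_0,c_2>0$ with the following property. For all $\epsilon,h\le c_0$ and all $\xi$, the Fr\'echet means of $\iota_\#G$ and $\iota_\#G_\xi$ in the metric $g_\varphi$ are at distance at least $c_2\epsilon h$.
\end{lemma}

\begin{proof}
As a curve in $\R^{p+1}$, a flow line of $X=\nabla\varphi$ has acceleration $HX-|X|^2\theta$. Hence
\begin{equation}\label{eq:flow}
\Phi_1(\theta)=\theta+\nabla\varphi(\theta)+O(\epsilon^2h)
\end{equation}
uniformly in $\theta$. Put $M_0=\int\Phi_1\,\dd G$ and $M_1=\int\Phi_1\,\dd G_\xi$. Integration by parts on the sphere gives $\int\nabla\varphi_a\,\dd G=p\int\varphi_a\theta\,\dd G=O(h^{p+2})$. Therefore
\[
|M_0|\le C\epsilon h(h+\epsilon).
\]

Next, $\nabla\varphi_a=2\psi'(|\theta-u_a|^2/h^2)\,(\langle u_a,\theta\rangle\theta-u_a)$. Its component along $u_a$ is even under reflection in $e_a^\perp$, so it is orthogonal to $\gamma_a$. It follows that
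\[
\int\gamma_a\langle\nabla\varphi_a,e\rangle\,\dd G
=2\int_{E_a'}\psi'\Big(\frac{|\theta-u_a|^2}{h^2}\Big)\langle u_a,\theta\rangle\,|\langle\theta,e_a\rangle|\,\dd G\ge ch^{p+1}.
\]
By \eqref{eq:orth}, \eqref{eq:flow} and $\xi_a^2=1$,
\[
\langle M_1-M_0,e\rangle=\epsilon\sum_a\int\gamma_a\langle\nabla\varphi_a,e\rangle\,\dd G+O(\epsilon^2h)\ge c\epsilon h-C\epsilon^2h .
\]
By Proposition \ref{prop:twist}, the averages of $\log_o$ under the two laws are $M_0/2$ and $M_1/2$. Apply \eqref{eq:grad} at $z=o$ to their means $b_0,b_1$:
\[
d(b_0,b_1)\ge d(o,b_1)-d(o,b_0)\ge\frac{|M_1|}{2(1+2\sqrt\kappa)}-\frac{|M_0|}2\ge c\epsilon h-C\epsilon h(h+\epsilon).
\]
The claim follows when $c_0$ is small.
\end{proof}

\subsubsection{One manifold for all alternatives}

Fix a small $\epsilon\le c_0$. There are countably many pairs $(h,\xi)$ with $h\le c_0$ a power of $1/2$. Assign to each pair its own center in $\mathbb H$, and take one further center with $\varphi=0$. Place the centers at mutual distances at least $3$. Replace the metric on the unit ball about each center by the corresponding $g_\varphi$, and call the result $\X_*$.

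The new metric is smooth and uniformly comparable to the hyperbolic one. Its curvatures lie in the required interval. So $\X_*$ is a Hadamard manifold. The geodesics used in Proposition \ref{prop:twist}(b) lie inside a single unit ball and are still minimizing. Thus that proposition and Lemma \ref{lem:shift} remain valid about each center.

In particular, the weighted graph of $\iota(\theta_1),\dots,\iota(\theta_n)$ is the \emph{same function} of $(\theta_1,\dots,\theta_n)$ at every center. It suffices to prove the lower bounds for procedures that observe $(\theta_1,\dots,\theta_n)$.

The set $\iota(\Omega)$ has diameter at most $1$, and $d(\iota(\theta),\iota(\theta'))$ is comparable to $|\theta-\theta'|$. Every mixture $F$ used below has density in $[1/2,3/2]$ with respect to $\iota_\#G$. So Assump 2 holds with a constant $A_0$ that does not depend on $h$ or $\xi$.

\subsubsection{Indistinguishability}

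Let $\Delta$ be small. Choose a power $h$ of $1/2$ with $\Delta\le c_2\epsilon h<2\Delta$, so that $N\ge c\Delta^{-p}$. Draw $\xi$ uniformly. Then draw $\theta_1,\dots,\theta_t$ from $G$ and $\theta_{t+1},\dots,\theta_n$ from $G_\xi$, independently. Let $P_t$ be the resulting law of $(\theta_1,\dots,\theta_n)$. For $n_0\le t\le n_1$, it arises from a mixture of members of $H_A(\Delta)$, each placed at its own center. The law $P_n$ arises from a member of $H_0$.

We claim that for $t<t'\le n$,
\begin{equation}\label{eq:tv1}
\mathrm{TV}(P_t,P_{t'})\le\frac{(t'-t)n}N\le C(t'-t)\,n\Delta^p .
\end{equation}
Label each observation by the cap $E_a$ that contains it, or by $0$ if there is none. By \eqref{eq:orth}, $G_\xi(E_a)=G(E_a)\le1/N$. The labels therefore have the same law under $P_t$ and $P_{t'}$, and are independent of $\xi$. Except with probability $(t'-t)n/N$, no observation with index in $(t,t']$ shares a cap with another observation. Condition on labels with this property. An observation with label $0$ has the same law under $G$ and $G_\xi$. For an observation alone in $E_a$, the sign $\xi_a$ affects nothing else, and averaging over it gives $G(\cdot\mid E_a)$. The two conditional laws coincide, which proves \eqref{eq:tv1}.

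For the parametric terms, use the center with $\varphi=0$ and the post-change law $(1+v\langle\theta,e\rangle)G$. By \eqref{eq:grad}, its mean is at distance at least $cv$ from $o$, the mean of $\iota_\#G$. Taking $v=C\Delta\le1$ gives a member of $H_A(\Delta)$. Its Kullback--Leibler divergence from $G$ is at most $v^2$. By Pinsker's inequality, the corresponding laws $P_t'$ satisfy
\begin{equation}\label{eq:tv2}
\mathrm{TV}(P_t',P_{t'}')\le C\Delta\sqrt{t'-t}.
\end{equation}

For (a), take $t=n_0$ and $t'=n$. If $\Delta\le c\delta_n$ with $c$ small, one of \eqref{eq:tv1} and \eqref{eq:tv2} is at most $\alpha$. The two errors of any test then sum to at least $1-\alpha$.

For (b), take $t=n_0$ and $t'=n_0+u$, where $u=\lfloor c_3\min\{n,L_n(\Delta)\}\rfloor$. If $c_3$ is small, then $t'\le n_1$ and one of the two bounds is again at most $\alpha$. If $c$ is small relative to $c_3$, then $u\ge1$ and $u/2\ge c\min\{n,L_n(\Delta)\}$. The events $|\hat\tau-t|<u/2$ and $|\hat\tau-t'|<u/2$ are disjoint. So under one of the two laws, the error is at least $u/2$ with probability at least $(1-\alpha)/2$. \qed

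\begin{remark}\label{rem:smooth}
Lemma \ref{lem:shift} allows $\epsilon$ to be replaced by $\epsilon h^{\ell-1}$, for any fixed integer $\ell\ge2$. The first $\ell$ derivatives of $\nabla\varphi$ are then $O(\epsilon)$, so the metric is within $O(\epsilon)$ of the hyperbolic one in the uniform $C^\ell$ norm. The mean moves by at least $c_2\epsilon h^\ell$. Taking $h$ to be a small multiple of $n^{-2/p}$ in the first inequality of \eqref{eq:tv1} gives the detection lower bound $cn^{-2\ell/p}$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:upper}}

Put $w=r_J$. We take $c_1\le1$, so $c_1\Delta/4\le w^2\le c_1\Delta$. The constants in Sections \ref{sec:land} and \ref{sec:chain} do not depend on $c_1$ or $C_1$. We choose $c_1$ after them, and $C_1$ last. Since $n\ge(C_1/\Delta)^{p/2}$ and $n\ge C_1^2$, we may assume that $m\ge cn$ and $mw^p\ge1$.

By Assump 2, an $r$-separated subset of $\cS\cap B(x,R)$ has at most $C(R/r)^p$ points whenever $x\in\cS$ and $r\le\min(R,1)$. The weights in \eqref{eq:K} satisfy
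\begin{equation}\label{eq:lam}
\sum_j\lambda_j^{-1}\le C,\quad\sum_j\lambda_jr_j\le C,\quad\sum_{j>J}\lambda_jr_j^2\le Cw^2,\quad
\sum_j\lambda_jr_j^{2-p/2}\le C\max(1,w^{4-p}).
\end{equation}
Only the last bound uses $p\ne4$. For $p=4$ its right side becomes $CJ^3$.

\subsubsection{The landmarks and the kernel}\label{sec:land}

Let $U(x)=1+d(x,Z_J)/w$, a function with Lipschitz constant $1/w$. Every landmark is within $w$ of $Z_J$. So $U(x)>2+t$ forces $B(x,tw)$ to contain no landmark. For $x\in\cS$, this has probability at most $\exp(-2m(tw)^p/A)\le\exp(-2t^p/A)$.

Let $p'=p^2+p+2$. By Markov's inequality, with probability at least $1-\alpha/4$,
\begin{equation}\label{eq:good}
\int U^{p'}\dd F\le C .
\end{equation}
Fix landmarks satisfying \eqref{eq:good}. Since $U\ge U(x)/2$ on $B(x,w/2)$, we get $\sup_\cS U\le Cw^{-p/p'}$, and hence
\begin{equation}\label{eq:sup}
\sup_{x\in\cS}d(x,Z_J)^p\le Cw^{p-1}.
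\end{equation}

We now build a positive semidefinite kernel close to $K$. For $j\le J$, let $\mathcal P_j$ be the partition of $\cS$ by the value of $\pi_j$. For $j>J$, identify the tangent space at each $z\in Z_J$ isometrically with a subspace of $\R^q$. Shift the dyadic grids of $\R^q$ by one uniform vector in $[0,1)^q$, and apply an independent uniform orthogonal map. The cells of $\mathcal P_j$ are the nonempty sets
\[
\{x\in\cS:\pi_J(x)=z,\ \log_zx\in\Gamma\},
\]
where $\Gamma$ is a grid cube of side $r_j$. The partitions are nested. By Lemma \ref{lem:comp}, cells of level $j>J$ have diameter at most $Cr_j$.

Let $K_j^0(x,y)$ be the probability over the grid that $x$ and $y$ share a cell of $\mathcal P_j$. This kernel is positive semidefinite. For $j\le J$ it equals $K_j$. For $j>J$ it is $K_j$ with $d(x,y)$ replaced by $|\log_zx-\log_zy|$, where $z=\pi_J(x)$. Put $K^0=\sum_j\lambda_jr_j^{2-p}K_j^0$.

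\begin{lemma}\label{lem:kernel}
For all $x\in\cS$,
\[
\int K^0(x,y)\,\dd F(y)\le C,\qquad\int|K-K^0|(x,y)\,\dd F(y)\le Cw^4U(x)^2 .
\]
Moreover, $\iint K^2\,\dd F\,\dd F\le C\max(1,w^{8-2p})$.
\end{lemma}

\begin{proof}
Let $j\le J$. Then $d(x,\pi_j(x))\le d(x,Z_J)+2r_j\le2r_jU(x)$. By the first inequality and \eqref{eq:sup}, $\int K_j(x,y)\,\dd F(y)\le Cr_j^{p-1}$. By the second, $K_j(x,y)\ne0$ implies $d(x,y)\le4r_j\max\{U(x),U(y)\}$. So $\iint K_j^2\,\dd F\,\dd F\le Cr_j^p\int U^p\dd F\le Cr_j^p$.

Let $j>J$. The function $\omega$ takes values in $[0,1]$, is $\sqrt q$-Lipschitz, and vanishes on $[\sqrt q,\infty)$. By Lemma \ref{lem:comp}, both $K_j$ and $K_j^0$ vanish unless $\pi_J(x)=\pi_J(y)$ and $d(x,y)\le Cr_j$. Their integrals in $y$ are therefore at most $Cr_j^p$. On this set, $x$ and $y$ lie within $\min\{1,CwU(x)\}$ of $\pi_J(x)$. Lemma \ref{lem:comp} then gives $|K_j-K_j^0|(x,y)\le Cw^2U(x)^2$.

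Sum over $j$ using \eqref{eq:lam}. For the last claim, use the triangle inequality in $L^2(F\otimes F)$.
\end{proof}

\subsubsection{The size of the signal}\label{sec:chain}

\begin{lemma}\label{lem:signal}
Let $Q=\iint K^0\,\dd\nu\,\dd\nu$. Under $H_A(\Delta)$, we have $\Delta\le Cw^2+C\sqrt Q$.
\end{lemma}

\begin{proof}
Define
\[
f(x)=\frac{d^2(x,b_1)-d^2(x,b_0)}{2d(b_0,b_1)} .
\]
Its gradient is $(\log_xb_0-\log_xb_1)/d(b_0,b_1)$, so $f$ is $1$-Lipschitz. By \eqref{eq:var}, $\nu(f)\ge d(b_0,b_1)\ge\Delta$. This is the dual form of the contraction property of barycenters \citep{stu}.

For $j\le J$, let $f_j=f\circ\pi_j$. For $j>J$, let $f_j$ take on each cell of $\mathcal P_j$ the value of $f$ at one point of that cell. Since $Z_0$ is a single point, $f_0$ is constant. Also $|f-f_{2J}|\le Cw^2$ on $\cS$. The difference $f_j-f_{j-1}$ takes a constant value $a_E$ on each $E\in\mathcal P_j$. We claim that, for every position of the grid,
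\begin{equation}\label{eq:coef}
\sum_{E\in\mathcal P_j}a_E^2\le Cr_j^{2-p}.
\end{equation}

For $j\le J$ this holds because $|a_E|\le r_{j-1}$ and $|Z_j|\le Cr_j^{-p}$.

For $j>J$ we have $|a_E|\le Cr_jU(x)$ for every $x\in E$. The factor $U(x)$ is needed only at $j=J+1$, where we compare with the value at the landmark. Let $Y$ be a maximal $r_j$-separated subset of $\cS$. If $y\in Y$ and $x\in B(y,r_j)$, then $\pi_J(x)$ is within $d(y,Z_J)+2r_j\le wU(y)$ of $y$. There are at most $CU(y)^p$ such points $z\in Z_J$. For each of them, $\log_zB(y,r_j)$ lies in a Euclidean ball of radius $r_j$ and meets at most $3^q$ cubes. Hence
\[
\sum_Ea_E^2\le Cr_j^2\sum_{y\in Y}U(y)^{p+2}\le Cr_j^{2-p}\int U^{p+2}\dd F .
\]
The last step uses that the balls $B(y,r_j/2)$ are disjoint, have mass at least $cr_j^p$, and satisfy $U\ge U(y)/2$. Now \eqref{eq:good} gives \eqref{eq:coef}.

Telescoping and the Cauchy--Schwarz inequality yield
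\[
\Delta\le Cw^2+C\sum_{j=1}^{2J}\Big(r_j^{2-p}\sum_{E\in\mathcal P_j}\nu(E)^2\Big)^{1/2}
\le Cw^2+C\Big(\sum_{j=1}^{2J}\lambda_jr_j^{2-p}\sum_{E\in\mathcal P_j}\nu(E)^2\Big)^{1/2}.
\]
The expression under the last square root has expectation $Q$ over the grid. Jensen's inequality completes the proof.
\end{proof}

\subsubsection{Completion of the proof}

Recall that $|\nu|\le2F$. By Lemma \ref{lem:kernel} and \eqref{eq:good}, $|\iint(K-K^0)\,\dd\nu\,\dd\nu|\le Cw^4$. By Lemma \ref{lem:signal}, we can fix $c_1$ so small that
\[
Q\ge c\Delta^2,\qquad\iint K\,\dd\nu\,\dd\nu\ge Q/2 .
\]
From here on, constants may depend on $c_1$.

Write $K\nu(x)=\int K(x,y)\,\dd\nu(y)$. The kernel $K^0$ defines a positive semidefinite operator on $L^2(F)$. Its norm is at most $C$, by Lemma \ref{lem:kernel} and Schur's test. Thus $\|K^0\nu\|^2\le CQ$, and
\[
\|K\nu\|^2\le CQ+Cw^8\int U^4\dd F\le CQ .
\]
Given the landmarks, the score \eqref{eq:score} is a sum of independent terms. Therefore
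\[
\E\,\nu(\hat f)\ge\frac Q2,\qquad\mathrm{Var}\,\nu(\hat f)\le\frac{2\|K\nu\|^2}m\le\frac{CQ}n,
\]
and
\[
\E\|\hat f\|^2\le\|K\nu\|^2+\frac2m\iint K^2\,\dd F\,\dd F\le CQ+\frac{C\max(1,\Delta^{4-p})}n .
\]
Since $nQ\ge cC_1^2$, Chebyshev's and Markov's inequalities apply when $C_1$ is large. With conditional probability at least $1-\alpha/4$, they give $\nu(\hat f)\ge Q/4$ and
\[
\Lambda=\frac{\|\hat f\|^2}{\nu(\hat f)^2}\le\frac C{\Delta^2}+\frac{C\max(\Delta^{-4},\Delta^{-p})}n\le CL_n(\Delta).
\]
The last step uses $n\Delta^2\ge1$. Finally, $L_n(\Delta)/n\le C_1^{-2}+C_1^{-p}$. The score is independent of the observations entering \eqref{eq:test} and \eqref{eq:est}. Apply Lemma \ref{lem:scan} conditionally on it, with $x=C_1L_n(\Delta)$. This gives the level, and for large $C_1$ both error bounds in that lemma are at most $\alpha/2$. \qed

\subsection{Proof of Proposition \ref{prop:raw}}

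The level follows from Lemma \ref{lem:scan}. Under $H_A(\Delta)$, put $\Delta_*=d(b_0,b_1)\ge\Delta$ and $\varepsilon=\max_ld(\hat b_l,b_l)$. By \eqref{eq:grad}, each of $b_0,b_1,\hat b_0,\hat b_1$ is within distance $1$ of every point of $\cS$.

Apply \eqref{eq:grad} to each empirical law at $z=b_l$. The vectors $\log_{b_l}y$ in the corresponding sample are independent, centered and of norm at most $1$. Hence $\E\varepsilon^2\le2/m$. So for any fixed $c\in(0,1)$, we have $\varepsilon\le c\Delta_*$ with probability at least $1-\alpha/2$ once $C_2$ is large.

On this event, $|\hat f|\le2(\Delta_*+2\varepsilon)$ on $\cS$. By \eqref{eq:var},
\[
\nu(\hat f)=V_{F_0}(\hat b_1)-V_{F_0}(\hat b_0)+V_{F_1}(\hat b_0)-V_{F_1}(\hat b_1)
\ge2(\Delta_*-\varepsilon)^2-2(1+2\sqrt\kappa)\varepsilon^2\ge\Delta_*^2
\]
when $c$ is small. Thus $\Lambda\le36\Delta^{-2}$. Lemma \ref{lem:scan}, with $x=C_2\Delta^{-2}$, completes the proof. \qed

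\end{document}
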